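\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\LL}{\mathcal L}
\newcommand{\dx}{\,\mathrm dx}
\newcommand{\dt}{\,\mathrm dt}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{The mixed growth condition and exact stability criteria for parabolic control problems with fixed spatial distribution of the controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For semilinear parabolic problems with controls depending only on time, stability of solutions has been derived from a hierarchy of growth conditions indexed by $k$. The mixed condition $k=1$ is the weakest of them known to give Lipschitz stability of the control. We prove that all conditions with $0\le k<2$ are equivalent if the control switches at a point near which the switching function is Lipschitz and the mixed state-control derivative of the cost is continuous in time. Without a switch they can all be different.

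For costs without a mixed term, and under the condition $k=2$, we then find necessary and sufficient conditions for the two Lipschitz estimates previously derived from $k=0$ and $k=1$. The estimates are equivalent if the switching function is of class $C^{1,\theta}$ with $\theta>1/2$. This threshold is sharp: the second estimate can hold at a switch of order $3/2$. It can also hold for a control with infinitely many switches.
\end{abstract}

\section{Introduction}

Fix $T>0$ and a bounded Lipschitz domain $\Omega\subset\R^n$, $n\le3$, and put $Q=\Omega\times(0,T)$. This paper concerns the problem
\begin{equation}\label{ocp}
\min_{u\in\U}\Big\{J(u):=\int_Q\big[L_0(x,t,y)+\langle L_1(x,t,y),u(t)\rangle\big]\dx\dt\Big\},
\end{equation}
where the state $y=y_u$ solves
\begin{equation}\label{state}
y_t+\A y+f(x,t,y)=\langle g(x),u(t)\rangle\ \text{ in }Q,\qquad y|_{\partial\Omega}=0,\qquad y(\cdot,0)=y_0,
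\end{equation}
and $\U=\{u\in L^\infty(0,T)^m: a_j\le u_j\le b_j,\ j=1,\dots,m\}$. The spatial profiles $g_1,\dots,g_m$ are given.

Dom\'inguez Corella, Jork and Veliov \cite{DJV} derive stability of a stationary control $\bar u$ from the inequalities
\begin{equation}\label{growth}
J'(\bar u)v+J''(\bar u)v^2\ge\gamma\,\|z_v\|_{L^2(Q)}^k\,\|v\|_{L^1(0,T)^m}^{2-k},\qquad k=0,1,2.
\end{equation}
Here $v=u-\bar u$ is a small admissible variation and $z_v$ is the linearized state. The case $k=0$ gives strong metric subregularity (SMsR) of the optimality mapping. The case $k=2$ gives an estimate of the state and the adjoint state only. The mixed case $k=1$ gives a Lipschitz estimate of the control in $L^1$ for a smaller class of perturbations, which includes $L^2(Q)$ perturbations of a tracking target. The mixed condition was introduced for elliptic problems in \cite{CDJ}, and in \cite{Jork} it is described as the weakest known assumption that yields stability of the controls.

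We ask what lies between the first and the last level of this hierarchy. {\em Which solutions satisfy the mixed condition but not the condition $k=0$, and which solutions satisfy the estimate for which the mixed condition was designed?} Throughout, the $g_j$ are linearly independent and the control bounds are uniformly separated. The answers are the following.

(i) Suppose that one component of $\bar u$ switches at a point near which its switching function is Lipschitz and the corresponding component of $\partial_yL_1$ is continuous in time. Then the conditions \eqref{growth} with real $k\in[0,2)$ are all equivalent (Theorem \ref{collapse}). Without a switch they can all be different (Theorem \ref{strict}). For distributed elliptic and parabolic controls with $L_1$ independent of $y$, the mixed condition implies the condition $k=0$ whenever the switching function is Lipschitz and changes sign in some ball (Theorem \ref{distributed}).

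(ii) Suppose that $L_1$ is independent of $y$ and that \eqref{growth} holds with $k=2$. Then each of the two control estimates of \cite{DJV} is equivalent to a local condition that involves only $\bar u$, the bounds and the switching function, one component at a time (Theorem \ref{main}). No switching structure is assumed.

(iii) In the setting of (ii), the two estimates are equivalent for switching functions of class $C^{1,\theta}$, $\theta>1/2$. For less regular ones there is an intermediate level of stability that the mixed condition does not detect. A switch with one-sided orders $1\le\alpha\le\beta$ is compatible with the second estimate exactly when
\[
\frac1\alpha+\frac1{2\beta}\ge1 ,
\]
and a switching function $|t-\tau|^\alpha\sin(|t-\tau|^{-\beta})$ with $\alpha>1$, $\beta>0$ is compatible with it exactly when $\alpha<3/2$ (Theorem \ref{explicit}).

The closest earlier result on the mixed condition is \cite[Proposition 3.7]{Jork}: in the elliptic case, with $L_1$ independent of $y$, it forces $\bar u$ to be bang-bang. The link between stability and the bang-bang property is studied in \cite{DW}. Known sufficient conditions for Lipschitz stability of bang-bang controls use simple zeros of the switching function \cite{F03}, the structural assumption on its level sets \cite{QW}, or inequalities of the type \eqref{growth} \cite{OV,CDJ,DJV,DJVb}; see the survey \cite{JOV}. For zeros of higher order, \cite{PSV} gives H\"older estimates. Necessity of a level set condition for certain Tikhonov rates is proved in \cite[Theorem 13]{vD}. The Lipschitz estimate of \cite{F13} for bang-singular-bang controls of ODEs concerns a different class of perturbations. Passing from a control variation to its primitive, as we do, is Goh's transformation; see \cite{ABK} for its use in parabolic problems.

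Section \ref{S2} collects assumptions and linear estimates, and Section \ref{S3} treats the switching function. The hierarchy \eqref{growth} is the subject of Section \ref{S4}, and the stability criteria are in Section \ref{S5}. Two technical proofs are placed in the Appendix.

\section{Notation, assumptions, and linear estimates}\label{S2}

We write $\|\cdot\|$ for the norm of $L^2(Q)$ and $\|\cdot\|_q$ for the norm of $L^q(0,T)$ or $L^q(0,T)^m$. The primitive of $v$ is $V(t)=\int_0^tv$. Positive constants $c,C$ may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. We put $\LL=\partial_t+\A$ and $\LL^*=-\partial_t+\A^*$. All equations are understood in the weak sense, with zero Dirichlet data. The following assumptions are in force throughout.

\begin{Assumption}\label{As1}
The operator $\A$ has divergence form, no lower order terms, and bounded measurable uniformly elliptic coefficients depending on $x$ only. For some $r>\max\{2,1+n/2\}$ we have $f(\cdot,0)\in L^r(Q)$. Moreover, $y_0\in L^\infty(\Omega)$, $L_0(\cdot,0)\in L^1(Q)$ and $L_1(\cdot,0)\in L^\infty(0,T;L^1(\Omega))^m$. The functions $f,L_0,L_1$ are measurable in $(x,t)$. Their first two derivatives in $y$ are bounded and Lipschitz on bounded sets of $y$, uniformly in $(x,t)$, and $f_y\ge0$.
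\end{Assumption}

\begin{Assumption}\label{As2}
The functions $g_1,\dots,g_m\in L^\infty(\Omega)$ are linearly independent. The bounds $a,b\in L^\infty(0,T)^m$ satisfy $0<d_0\le b_j-a_j\le d_1$ with constants $d_0,d_1$.
\end{Assumption}

Linear independence holds for the disjointly supported profiles of \cite{DJV} when none of them is zero. The uniform separation of the bounds is slightly more than is required there.

We recall some standard facts; for the first ones see \cite[Section 2]{DJV}. The states $y_u$, $u\in\U$, are bounded in $L^\infty(Q)$. This remains true if a term from a bounded subset of $L^r(Q)$ is added to \eqref{state}. On $\U$, convergence in $L^1$ implies uniform convergence of the states. The realizations of $-\A$ and $-\A^*$ in $L^2(\Omega)$ generate analytic contraction semigroups. Hence, by de Simon's theorem \cite{dS},
\begin{equation}\label{maxreg}
\|w_t\|\le C\|h\|\quad\text{if }\ \LL w=h,\ w(0)=0,\quad\text{or }\ \LL^*w=h,\ w(T)=0.
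\end{equation}

The functions $\A^{-1}g_i$ are linearly independent, so they have a biorthogonal system $h_j\in L^\infty(\Omega)$. Then $e_j:=(\A^*)^{-1}h_j$ satisfies
\begin{equation}\label{ej}
e_j\in H^1_0(\Omega)\cap L^\infty(\Omega),\qquad \A^*e_j\in L^\infty(\Omega),\qquad\int_\Omega e_jg_i\dx=\delta_{ij}.
\end{equation}

\begin{Lemma}\label{goh}
Let $\nu\in L^\infty(Q)$ with $0\le\nu\le M$. The following statements hold with constants that depend on $\nu$ only through $M$.
\begin{enumerate}
\item If $\LL^*q+\nu q=h\in L^2(Q)$ and $q(T)=0$, then $\phi=\int_\Omega qg\dx$ satisfies $\phi(T)=0$ and $\|q\|+\|\phi'\|_2\le C\|h\|$.
\item If $\LL z+\nu z=\langle g,v\rangle$ and $z(0)=0$, with $v\in L^\infty(0,T)^m$, then
\begin{equation}\label{zV}
\|z\|\asymp\|V\|_2,\qquad \max_t\|z(t)\|_{L^2(\Omega)}\le C\|v\|_1 .
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
The energy inequality gives $\|q\|\le C\|h\|$ and the second estimate in \eqref{zV}. Item 1 then follows from \eqref{maxreg}. Taking $h=z$ in item 1, we obtain
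\[
\|z\|^2=\int_0^T\langle\phi,v\rangle\dt=-\int_0^T\langle\phi',V\rangle\dt\le C\|z\|\,\|V\|_2 .
\]
Testing the equation for $z$ with $e_j$ gives
\[
V_j(t)=\int_\Omega z(t)e_j\dx+\int_0^t\!\int_\Omega z\,(\A^*e_j+\nu e_j)\dx\,\mathrm ds ,
\]
and therefore $\|V\|_2\le C\|z\|$.
\end{proof}

\section{The optimal control problem and its switching function}\label{S3}

Let $H=L_0+\langle L_1,u\rangle+p(\langle g,u\rangle-f)$. The adjoint state $p_u$ solves $\LL^*p=H_y(\cdot,y_u,p,u)$, $p(T)=0$, and is bounded uniformly in $u\in\U$. We fix $\bar u\in\U$, with state $\bar y$ and adjoint state $\bar p$, and define its {\em switching function}
\[
\sigma(t)=\int_\Omega\big[\bar p(x,t)g(x)+L_1(x,t,\bar y(x,t))\big]\dx .
\]
We assume that $\bar u$ is stationary, that is, $\bar u_j=a_j$ a.e.\ on $\{\sigma_j>0\}$ and $\bar u_j=b_j$ a.e.\ on $\{\sigma_j<0\}$. A variation $v$ is {\em admissible} if $\bar u+v\in\U$. We denote by $z_v$ the function $z$ of Lemma \ref{goh} with $\nu=f_y(\cdot,\bar y)$, and we put $\ell=\partial_yL_1(\cdot,\bar y)$. By \cite[Theorem 6]{DJV},
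\begin{align}
J'(\bar u)v&=\int_0^T\langle\sigma,v\rangle\dt,\nonumber\\
J''(\bar u)(v,w)&=\int_Q\big[\bar H_{yy}z_vz_w+\langle\ell,v\rangle z_w+\langle\ell,w\rangle z_v\big]\dx\dt,\label{J2}
\end{align}
where $\bar H_{yy}=H_{yy}(\cdot,\bar y,\bar p,\bar u)$ is bounded. For admissible $v$ we have $\sigma_jv_j=|\sigma_j||v_j|$. We abbreviate
\[
F(v)=J'(\bar u)v+J''(\bar u)v^2 .
\]

Some of our results require regularity of $\sigma$. The next lemma, proved in the Appendix, obtains it from the data.

\begin{Lemma}\label{reg}
Let $0<\theta<1$. Suppose that $L_1$ is independent of $y$, with $\int_\Omega L_1\dx\in C^{1,\theta}([0,T])^m$, and that $f(\cdot,0)$ is bounded. Suppose also that $f_y$ and $\partial_yL_0$ are $\theta$-H\"older in $t$, uniformly in $x$ and in bounded $y$. Then $\sigma\in C^{1,\theta}_{\rm loc}(0,T)^m$. If in addition $y_0$ and all $g_j$ belong to $\{w\in H^1_0(\Omega):\A w\in L^2(\Omega)\}$, then $\sigma\in C^{1,\theta}([0,T])^m$.
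\end{Lemma}

Our examples are {\em tracking problems}, by which we mean $f=0$, $L_1=0$ and $L_0=\frac12(y-y_d)^2$ with $y_d\in L^\infty(Q)$. For them,
\begin{equation}\label{track}
F(v)=J'(\bar u)v+\|z_v\|^2 .
\end{equation}

\begin{Lemma}\label{real}
Let $\sigma:[0,T]\to\R^m$ be Lipschitz with $\sigma(T)=0$. Let $\bar u\in\U$ satisfy $\bar u_j=a_j$ on $\{\sigma_j>0\}$ and $\bar u_j=b_j$ on $\{\sigma_j<0\}$. Then $\bar u$ is the unique minimizer of a tracking problem, and $\sigma$ is its switching function.
\end{Lemma}

\begin{proof}
Take $\bar p=\sum_j\sigma_je_j$ and $y_d=\bar y-\LL^*\bar p$, and use \eqref{ej}. The functional $J$ is strictly convex by \eqref{zV}.
\end{proof}

\begin{Definition}
A point $\tau\in[0,T)$ is a {\em switching point} of $\bar u_j$ if $\int_N(b_j-\bar u_j)\dt>0$ and $\int_N(\bar u_j-a_j)\dt>0$ for every neighborhood $N$ of $\tau$ in $[0,T]$.
\end{Definition}

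Switching points need not be isolated. By connectedness, $\bar u_j$ has one in $(0,T)$ unless $\bar u_j=a_j$ a.e.\ or $\bar u_j=b_j$ a.e.

\begin{Lemma}\label{slide}
Let the compact interval $N$ be a neighborhood of a switching point of $\bar u_j$. There is $c_0>0$ with the following property. For each $u\in\U$ with $\|u-\bar u\|_1\le c_0$ and each $s\in(0,|N|]$, some interval $K\subset N$ of length $s$ satisfies
\[
\int_K(b_j-u_j)\dt\ge c_0s,\qquad\int_K(u_j-a_j)\dt\ge c_0s .
\]
\end{Lemma}

\begin{proof}
Choose $c_0\le d_0/2$ so small that, for all such $u$, both integrals taken over $N$ are at least $2c_0|N|$. The interval $N$ is covered by at most $2|N|/s$ subintervals of length $s$. Hence each inequality holds for a nonempty closed set of positions of $K$. Since $b_j-a_j\ge2c_0$, these two sets cover the interval of all positions. Therefore they intersect.
\end{proof}

\section{The hierarchy of sufficient optimality conditions}\label{S4}

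We use \cite[Assumption 3]{DJV}, allowing any real $k\in[0,2]$.

\smallskip\noindent
$(A_k)$: There are $\gamma,R>0$ such that $F(v)\ge\gamma\|z_v\|^k\|v\|_1^{2-k}$ for all admissible $v$ with $\|y_{\bar u+v}-\bar y\|_{L^\infty(Q)}<R$.

\smallskip\noindent
$(B_k)$: There are $\gamma,R>0$ such that the same inequality holds for all admissible $v$ with $\|v\|_1<R$.

\smallskip
Clearly $(A_k)$ implies $(B_k)$, and by \eqref{zV} both conditions become weaker as $k$ grows. It is also known that $(B_0)$ implies $(A_0)$ (cf.\ \cite{DJVb}), and we recall the reason. If $\bar u$ were not bang-bang, there would be admissible $v_i\rightharpoonup0$ with $J'(\bar u)v_i=0$ and with $\|v_i\|_1$ equal to a small positive constant. Then $\|z_{v_i}\|\to0$ and $F(v_i)\to0$, contrary to $(B_0)$. Next, if $y_{u_i}\to\bar y$, then Lemma \ref{goh} applied to $y_{u_i}-\bar y$ gives $u_i\rightharpoonup\bar u$. For a bang-bang control this implies convergence in $L^1$.

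\begin{Theorem}\label{collapse}
Let $\tau$ be a switching point of some component $\bar u_j$. Suppose that, near $\tau$, the function $\sigma_j$ is Lipschitz and $t\mapsto\ell_j(\cdot,t)\in L^2(\Omega)$ is continuous. Then the conditions $(A_k)$ and $(B_k)$, $0\le k<2$, are all equivalent.
\end{Theorem}

The hypothesis on $\ell_j$ holds if $L_1$ is independent of $y$ or of $t$. In particular, for data as in the first part of Lemma \ref{reg}, the mixed condition can differ from $(B_0)$ only if every component of $\bar u$ stays on one bound for the whole time.

The proof uses the following estimate, which is established in the Appendix.

\begin{Lemma}\label{cross}
Let $t\mapsto\ell_j(\cdot,t)\in L^2(\Omega)$ be continuous on a compact interval $N$. There is a function $\omega$ with $\omega(s)\to0$ as $s\to0$ such that
\[
|J''(\bar u)(v,w)|\le Cs\big(s+\omega(s)\|v\|_1\big)
\]
for all admissible $v$ and all $w$ of the following kind: only the component $w_j$ is nonzero, $|w_j|\le d_1$, $\int_0^T w_j\dt=0$, and $w_j$ is supported in an interval $K\subset N$ of length $s$.
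\end{Lemma}

\begin{proof}[Proof of Theorem \ref{collapse}]
It suffices to derive $(B_0)$ from $(B_k)$ with $0<k<2$. Take a compact interval $N\subset[0,T)$ that is a neighborhood of $\tau$ and on which the hypotheses hold. Let $c_0$ be as in Lemma \ref{slide}, and let $0<\eps\le1/(2c_0)$. Consider an admissible $v\ne0$ with $h=\|v\|_1$ small, and put $u=\bar u+v$ and $s=\eps h$.

Let $K$ be the interval given by Lemma \ref{slide}. Multiply $(b_j-u_j)1_K$ and $(a_j-u_j)1_K$ by suitable numbers in $(0,1]$. This gives variations $w^1\ge0$ and $w^2\le0$ of the $j$-th component with
\[
u+w^i\in\U,\qquad\|w^i\|_1=c_0s,\qquad i=1,2 .
\]
The sum $w=w^1+w^2$ has mean zero, so the Lipschitz continuity of $\sigma_j$ gives $|J'(\bar u)w|\le Cs^2$. Also $|J''(\bar u)(w^i)^2|\le Cs^2$, by \eqref{zV} and \eqref{J2}. With Lemma \ref{cross} we obtain
\begin{align}
\sum_{i=1}^2F(v+w^i)&=2F(v)+J'(\bar u)w+2J''(\bar u)(v,w)+\sum_{i=1}^2J''(\bar u)(w^i)^2\nonumber\\
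&\le2F(v)+C\big(\eps^2+\eps\,\omega(\eps h)\big)h^2 .\label{upper}
\end{align}
The primitive of $w^1_j-w^2_j$ equals $2c_0s$ on $[\max N,T]$. Thus \eqref{zV} gives
\[
\|z_{v+w^1}-z_{v+w^2}\|\ge c\,\eps h ,
\]
and one of these two states has norm at least $c\eps h/2$. Moreover, $h/2\le\|v+w^i\|_1\le3h/2$. By $(B_k)$, both terms on the left of \eqref{upper} are nonnegative and one of them is at least $c\eps^kh^2$. Consequently
\[
2F(v)\ge\big(c\,\eps^k-C\eps^2-C\eps\,\omega(\eps h)\big)h^2 ,
\]
with $c,C$ independent of $\eps$ and $v$. Since $k<2$, we can fix $\eps$ with $C\eps^2\le c\eps^k/2$. The bracket is then at least $c\eps^k/4$ for all small $h$, which is $(B_0)$.
\end{proof}

The existence of a switch is essential.

\begin{Theorem}\label{strict}
Let $m=1$ and $k_0\in(0,2]$. There is a tracking problem with minimizer $\bar u=a$ for which $(B_k)$ holds if and only if $k\ge k_0$.
\end{Theorem}

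\begin{proof}
Apply Lemma \ref{real} with $\sigma=(T-t)^\alpha$, where $\alpha=1+k_0/2$. For admissible $v$ put $h=\|v\|_1$ and $P=\int_0^T(T-t)^\alpha|v|\dt$. Then $P\le F(v)$, and $P\ge ch^{1+\alpha}$ because $|v|\le d_1$. The inequalities of Minkowski and H\"older give
\[
\|V\|_2\le\int_0^T(T-t)^{1/2}|v|\dt\le P^{1/(2\alpha)}h^{1-1/(2\alpha)} .
\]
Hence $\|V\|_2^{k_0}h^{2-k_0}\le P^{1-1/\alpha}h^{(1+\alpha)/\alpha}\le CP$, which proves $(B_{k_0})$. For $v=d_01_{(T-s,T)}$ and small $s$, condition $(B_k)$ requires $s^{2+k/2}\le C(s^{2+k_0/2}+s^3)$. This forces $k\ge k_0$.
\end{proof}

\begin{Remark}
Some regularity of $\sigma$ is needed in Theorem \ref{collapse}. Let $\sigma=\operatorname{sign}(t-T/2)(T-t)^\alpha$, and realize this switching function with $f=0$, $L_0=\frac12(y-\bar y)^2$ and $L_1=\sigma/|\Omega|$. The control switches, and the preceding proof applies unchanged.
\end{Remark}

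The mixed condition is also used for distributed controls. Consider the elliptic problem of \cite{Jork} on $D=\Omega$, or the parabolic problem of \cite{DJVb} on $D=Q$, with uniformly separated bounds and $L_1$ independent of $y$. There $z_v$ solves $\A z+\nu z=v$, respectively $\LL z+\nu z=v$ with $z(0)=0$, where $\nu\ge0$ is bounded. Further,
\[
F(v)=\int_D\sigma v+\int_D\bar H_{yy}z_v^2,\qquad\sigma=\bar p+L_1 .
\]
Condition $(B_k)$ is defined as above, with the norms of $L^2(D)$ and $L^1(D)$.

\begin{Theorem}\label{distributed}
In either distributed problem, let $\bar u$ be stationary. Suppose that $\sigma$ is Lipschitz and takes both signs in a ball $B$ with $\overline B\subset D$. Then $(B_k)$ with $0<k<2$ implies $(B_0)$.
\end{Theorem}

\begin{proof}
Let $\psi$ solve the adjoint linear equation with right-hand side $1$. It is continuous and positive in $D$, by interior regularity and the strong maximum principle. Since $\int_Dz_w=\int_D\psi w$, we have $\|w\|_1\le C\|z_w\|$ for $w\ge0$ supported in $B$.

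Join a small ball on which $\sigma<0$ to a translate on which $\sigma\ge c>0$ by parallel segments in $B$. For small $\lambda$, each segment meets $E_\lambda=B\cap\{0<\sigma<\lambda\}$ in a set of length at least $c\lambda$. Hence $|E_\lambda|\ge c\lambda$, and $\bar u$ is at its lower bound on $E_\lambda$. For each small $s>0$, a multiple of the indicator of $E_{Cs}$ is therefore an admissible $w\ge0$ with
\[
\|z_w\|=s,\qquad\|w\|_1\le Cs,\qquad\int_D\sigma w\le Cs^2 .
\]
Let $v$ be admissible with $h=\|v\|_1$ small, and let $0<\eps<1$. If $\|z_v\|\ge\eps h$, then $F(v)\ge\gamma\eps^kh^2$. Otherwise take $s=2\eps h$ and the admissible variation $\tilde v=(v+w)/2$. We have $\eps h/2\le\|z_{\tilde v}\|\le3\eps h/2$. Since $v\ge0$ where $w>0$, also $\|\tilde v\|_1\ge h/2$. Thus
\[
c\,\eps^kh^2\le F(\tilde v)\le\tfrac12F(v)+C\eps^2h^2 .
\]
A small fixed $\eps$ gives $(B_0)$ in both cases.
\end{proof}

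In \cite{Jork} the adjoint state is Lipschitz. So for $L_1=0$, Assumptions 3.4 (with exponent $\gamma=1$) and 3.5 of that paper are equivalent whenever the adjoint state changes sign.

\section{Strong metric subregularity: exact criteria}\label{S5}

{\em In this section $L_1$ is independent of $y$.} Then $H_y$ does not depend on $u$, and
\begin{equation}\label{J2z}
|J''(\bar u)v^2|\le C\|z_v\|^2 .
\end{equation}
By \cite[Lemma 9(3)]{DJV} and the mean value theorem, for each $\eps>0$ there is $R>0$ such that
\begin{equation}\label{taylor}
|J'(\bar u+v)v-F(v)|\le\eps\|z_v\|^2\quad\text{for all admissible $v$ with }\|v\|_1<R .
\end{equation}

\subsection{The optimality mapping}

As in \cite{DJV}, we consider the perturbed optimality system
\begin{equation}\label{pert}
\left\{\begin{array}{ll}
\xi=\LL y+f(\cdot,y)-\langle g,u\rangle,& y(0)=y_0,\\[2pt]
\eta=\LL^*p-H_y(\cdot,y,p),& p(T)=0,\\[2pt]
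\rho\in\int_\Omega(pg+L_1)\dx+N_\U(u).
\end{array}\right.
\end{equation}
Here $N_\U(u)\subset L^\infty(0,T)^m$ is the normal cone, and $\xi,\eta\in L^r(Q)$ with $\|\xi\|_{L^r(Q)}$ below a fixed constant. The right-hand side of \eqref{pert} is the optimality mapping. We measure $\zeta=(\xi,\eta,\rho)$ in two ways:
\[
|\zeta|_0=\|\xi\|+\|\eta\|+\|\rho\|_\infty,\qquad|\zeta|_1=\|\xi\|+\|\eta\|+\|\rho'\|_2 .
\]
We set $|\zeta|_1=\infty$ unless $\rho\in H^1(0,T)^m$ and $\rho(T)=0$.

\begin{Definition}
Let $i\in\{0,1\}$. Property {\rm SMsR}$_i$ holds if there are $\kappa,R>0$ such that
\begin{equation}\label{smsr}
\|u-\bar u\|_1+\|y-\bar y\|+\|p-\bar p\|\le\kappa|\zeta|_i
\end{equation}
for all solutions of \eqref{pert} with $\|u-\bar u\|_1<R$.
\end{Definition}

Property SMsR$_0$ is derived from $(B_0)$ in \cite[Theorem 14]{DJV}. The estimate in SMsR$_1$ is derived from the mixed condition in \cite[Theorem 17]{DJV}, for $\rho$ proportional to $\int_\Omega g\dx$.

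The next two lemmas reduce \eqref{pert} to the relations
\begin{equation}\label{sign}
u_j=b_j\ \text{ a.e.\ on }\{\sigma_j<\phi_j\},\qquad u_j=a_j\ \text{ a.e.\ on }\{\sigma_j>\phi_j\},\qquad 1\le j\le m .
\end{equation}
The last part of the first lemma follows the argument of \cite{DJV}.

\begin{Lemma}\label{direct}
Let $(y,p,u)$ solve \eqref{pert}, and put $v=u-\bar u$ and $\phi=\rho-\int_\Omega(p-\bar p)g\dx$. Then \eqref{sign} holds, $(\phi-\rho)(T)=0$, and
\begin{equation}\label{ypphi}
\|y-\bar y\|+\|p-\bar p\|+\|(\phi-\rho)'\|_2\le C\big(\|V\|_2+\|\xi\|+\|\eta\|\big).
\end{equation}
If $\|v\|_1$ is small enough, then $(B_0)$ implies $\|v\|_1\le C|\zeta|_0$, and $(B_2)$ implies $\|V\|_2\le C|\zeta|_1$.
\end{Lemma}

\begin{proof}
The inclusion in \eqref{pert} reads $\phi-\sigma\in N_\U(u)$, which is \eqref{sign}. The difference $y-\bar y$ solves a linear equation with a uniformly bounded nonnegative potential and with right-hand side $\langle g,v\rangle+\xi$. The difference $q=p-\bar p$ solves
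\[
\LL^*q+f_y(\cdot,y)q=H_y(\cdot,y,\bar p)-H_y(\cdot,\bar y,\bar p)+\eta .
\]
Thus Lemma \ref{goh} gives \eqref{ypphi}.

Repeat this argument with $(y_u,p_u)$ in place of $(\bar y,\bar p)$. It shows that $\psi=\int_\Omega(p-p_u)g\dx$ satisfies $\psi(T)=0$ and $\|\psi'\|_2\le C(\|\xi\|+\|\eta\|)$. Testing the inclusion with $\bar u$ gives
\[
J'(u)v\le\int_0^T\langle\rho-\psi,v\rangle\dt .
\]
The right-hand side is at most $C|\zeta|_0\|v\|_1$ and, after integration by parts, at most $C|\zeta|_1\|V\|_2$. By \eqref{taylor} and \eqref{zV}, the left-hand side is at least $c\|v\|_1^2$ under $(B_0)$ and at least $c\|V\|_2^2$ under $(B_2)$.
\end{proof}

In view of \eqref{ypphi}, only the control has to be estimated in \eqref{smsr}.

\begin{Lemma}\label{converse}
Let $u=\bar u+v\in\U$ and $\phi\in L^\infty(0,T)^m$ satisfy \eqref{sign}. Then $u$ is the control in a solution of \eqref{pert} with $|\zeta|_0\le C\|V\|_2+\|\phi\|_\infty$. If $\phi$ is Lipschitz and $\phi(T)=0$, one can instead take $\xi=0$, $\rho=0$ and $\eta\in L^\infty(Q)$ with $\|\eta\|\le C(\|V\|_2+\|\phi'\|_2)$.
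\end{Lemma}

\begin{proof}
Take $y=y_u$ and $\xi=0$, and put $\eta_0=H_y(\cdot,\bar y,\bar p)-H_y(\cdot,y_u,\bar p)$. Lemma \ref{goh} gives $\|\eta_0\|\le C\|V\|_2$. For the first claim take $p=\bar p$, $\eta=\eta_0$ and $\rho=\phi$. For the second take $\rho=0$ and
\[
p=\bar p-\sum_j\phi_je_j,\qquad\eta=\eta_0+\sum_j\big[\phi_j'e_j-\phi_j(\A^*e_j+f_y(\cdot,y_u)e_j)\big].\qedhere
\]
\end{proof}

\subsection{Necessary and sufficient conditions: main result}

For an interval $I\subset[0,T]$ and a scalar function $\phi$, define
\[
\mu_j^+(I,\phi)=\int_{I\cap\{\sigma_j<\phi\}}(b_j-\bar u_j)\dt,\qquad
\mu_j^-(I,\phi)=\int_{I\cap\{\sigma_j>\phi\}}(\bar u_j-a_j)\dt .
\]
These are the amounts by which the control must rise and fall on $I$ when $\sigma_j$ is replaced by $\sigma_j-\phi$. By stationarity, only the set $\{0\le\sigma_j<\phi\}$ contributes to $\mu_j^+$, and only $\{\phi<\sigma_j\le0\}$ contributes to $\mu_j^-$.

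\begin{Definition}\label{defS}
The $j$-th component satisfies $(S_0)$, respectively $(S_1)$, at $\tau\in[0,T)$ if there are $\kappa>0$ and a compact interval $I$, a neighborhood of $\tau$ in $[0,T]$, such that
\begin{align}
\min\{\mu_j^+(I,\eps),\,\mu_j^-(I,-\eps)\}&\le\kappa\,\eps&&\text{for all }\eps>0,\tag{$S_0$}\\
\min\{\mu_j^+(I,\phi),\,\mu_j^-(I,\phi)\}&\le\kappa\|\phi'\|_{L^2(I)}&&\text{for all }\phi\in H^1(I).\tag{$S_1$}
\end{align}
At $\tau=T$ the minimum is replaced by the maximum, and $(S_1)$ is required only for $\phi(T)=0$. We say that $(S_i)$ holds if every component satisfies it at every $\tau\in[0,T]$.
\end{Definition}

The usual structural assumption $|\{|\sigma_j|\le\eps\}|\le\kappa\eps$ bounds both quantities in $(S_0)$. Before the final time, $(S_0)$ bounds only the smaller one.

We record three elementary facts. First, $I$ can be shrunk, because $\phi$ can be extended by constants. Second, it suffices to verify $(S_1)$ for Lipschitz $\phi$, because $\mu_j^\pm$ are lower semicontinuous under uniform convergence. Third, if both $\mu_j^\pm(I,\phi)$ are positive, then $\phi$ changes sign. In that case, and also when $\phi(T)=0$,
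\begin{equation}\label{sup}
\|\phi\|_{L^\infty(I)}\le|I|^{1/2}\|\phi'\|_{L^2(I)} .
\end{equation}
In particular, $(S_0)$ at $\tau$ implies $(S_1)$ at $\tau$.

\begin{Theorem}\label{main}
Let $L_1$ be independent of $y$.
\begin{enumerate}
\item For $i=0,1$, property {\rm SMsR}$_i$ implies $(S_i)$. For $i=1$ it is enough that \eqref{smsr} holds for perturbations with $\xi=0$, $\rho=0$ and $\eta\in L^\infty(Q)$.
\item If $(B_2)$ holds, then $(S_0)$, $(B_0)$ and {\rm SMsR}$_0$ are equivalent.
\item If $(B_2)$ holds, then $(S_1)$ and {\rm SMsR}$_1$ are equivalent.
\item If $(B_k)$ holds for some $k<2$, then every component satisfies $(S_0)$ at every $\tau<T$.
\end{enumerate}
\end{Theorem}

By items 1 and 3, under $(B_2)$ the control estimate of \cite[Theorem 17]{DJV} is itself equivalent to $(S_1)$. Items 2 and 4 show, with no regularity assumption on $\sigma$, that a gap between the mixed condition and $(B_0)$ can arise only at the final time.

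The proof needs two observations on scalar functions. We write $v^\pm=\max\{\pm v,0\}$.

\begin{Lemma}\label{scalar}
\begin{enumerate}
\item Let $I_0\ni T$ and $I_1,\dots,I_N\subset[0,T)$ be compact intervals whose relative interiors cover $[0,T]$. Then, for all $v\in L^1(0,T)$,
\[
\|v\|_1\le C\|V\|_2+\int_{I_0}|v|\dt+2\sum_{l=1}^N\min\Big\{\int_{I_l}v^+\dt,\int_{I_l}v^-\dt\Big\}.
\]
\item For nonnegative $w_1,w_2\in L^1(I)$ there is a function $\chi(t)=\pm(t-t_0)$ such that $\{\chi>0\}$ carries at least half of $\int_Iw_1$ and $\{\chi<0\}$ carries at least half of $\int_Iw_2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Take a smooth partition of unity $(\chi_l)$ subordinate to the cover. For $l\ge1$ we have $\int\chi_lv=-\int\chi_l'V$ and
\[
\int\chi_l|v|=\Big|\int\chi_lv\Big|+2\min\Big\{\int\chi_lv^+,\int\chi_lv^-\Big\}.
\]
Summation gives item 1. For item 2, let $t_0$ split $\int_Iw_1$ into equal parts. Choose the sign so that $\chi<0$ on a side of $t_0$ that carries at least half of $\int_Iw_2$.
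\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We treat one component at a time and omit the index $j$. The variations and the functions $\phi$ that we construct vanish in all other components.

\medskip\noindent{\em Item 1.}
Suppose that $(\bar u+v,\phi)$ satisfies \eqref{sign} and that $v$ is supported in an interval $K$. Suppose also that $\int v=0$ or $T\in K$. Then $\|V\|_2\le|K|^{1/2}\|v\|_1$ and $\|v\|_1\le d_1|K|$. Apply Lemma \ref{converse} and SMsR$_i$. If $|K|$ is below a fixed small number, the term $\|V\|_2$ can be absorbed, and
\begin{equation}\label{star}
\|v\|_1\le C\|\phi\|_\infty\quad(i=0),\qquad\|v\|_1\le C\|\phi'\|_2\quad(i=1).
\end{equation}
For $i=1$ this holds for Lipschitz $\phi$ with $\phi(T)=0$.

It follows that $\bar u$ is bang-bang. Otherwise there is a nonzero admissible $v$ of mean zero, supported in $K\cap\{a<\bar u<b\}$ for some short $K$. Since $\sigma=0$ there, this contradicts \eqref{star} with $\phi=0$.

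Now let $I$ be a short neighborhood of $\tau$. Enlarge it by $|I|$ on both sides, and let $K$ be the part of the result that lies in $[0,T]$. If $\tau<T$, we arrange that $T\notin K$.

For $i=0$, let $\phi=\eps$ on $I\cap\{\bar u=a\}$, $\phi=-\eps$ on $I\cap\{\bar u=b\}$, and $\phi=0$ elsewhere. Then $\mu^\pm(K,\phi)=\mu^\pm(I,\pm\eps)$. For $i=1$, let $\phi$ be a Lipschitz test function on $I$, which we may assume to satisfy \eqref{sup}. Extend it linearly to zero over the two added intervals, and by zero beyond them. Then $\|\phi'\|_2\le\sqrt3\|\phi'\|_{L^2(I)}$ and $\mu^\pm(K,\phi)\ge\mu^\pm(I,\phi)$.

If $\tau=T$, define $u$ by \eqref{sign}, with $u=\bar u$ on $\{\sigma=\phi\}$. Then $v$ is supported in $K$ and $\|v\|_1=\mu^+(K,\phi)+\mu^-(K,\phi)$. So \eqref{star} gives $(S_i)$.

If $\tau<T$, we first balance the two signs. By symmetry, assume that
\[
0<h:=\mu^-(K,\phi)\le\mu^+(K,\phi).
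\]
Put $\phi_\vartheta=\vartheta\phi^+-\phi^-$ for $0\le\vartheta\le1$. Then $\mu^-(K,\phi_\vartheta)=h$ for all $\vartheta$. The function $M(\vartheta)=\mu^+(K,\phi_\vartheta)$ is nondecreasing and left continuous, with $M(0)=0$ and $M(1)\ge h$. Let $\vartheta$ be the largest number in $[0,1]$ with $M(\vartheta)\le h$. If $M(\vartheta)<h$, then $\vartheta<1$ and
\[
h\le M(\vartheta+)=M(\vartheta)+\int_{\{\phi>0,\ \sigma=\phi_\vartheta\}}(b-\bar u)\dt .
\]
In either case there is a measurable set $E\subset\{\phi>0,\ \sigma=\phi_\vartheta\}$ with $M(\vartheta)+\int_E(b-\bar u)\dt=h$.

Put $u=b$ on $E\cup\{\sigma<\phi_\vartheta\}$, $u=a$ on $\{\sigma>\phi_\vartheta\}$, and $u=\bar u$ elsewhere. The pair $(u,\phi_\vartheta)$ satisfies \eqref{sign}. The variation $v=u-\bar u$ is supported in $K$, has mean zero, and has norm $\|v\|_1=2h$. Finally, $|\phi_\vartheta|\le|\phi|$, and $|\phi_\vartheta'|\le|\phi'|$ when $i=1$. Hence \eqref{star} gives $(S_i)$.

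\medskip\noindent{\em Item 2.}
By Lemma \ref{direct} and item 1, it remains to show that $(B_2)$ and $(S_0)$ imply $(B_0)$. Let $v\ne0$ be a small admissible variation. By $(B_2)$, \eqref{zV} and \eqref{J2z},
\[
0<\|V\|_2^2+J'(\bar u)v\le CF(v).
\]
For each component and each interval $I$,
\[
\int_Iv^\pm\dt\le\mu^\pm(I,\pm\eps)+\eps^{-1}J'(\bar u)v .
\]
Choose $\eps=F(v)^{1/2}$. Cover $[0,T]$ by finitely many of the intervals from Definition \ref{defS}, shrunk so that only the one belonging to $T$ contains $T$. Lemma \ref{scalar}(1) gives $\|v\|_1\le CF(v)^{1/2}$.

\medskip\noindent{\em Item 3.}
Assume $(B_2)$ and $(S_1)$, and consider a solution of \eqref{pert} with $\|v\|_1$ small and $|\zeta|_1<\infty$. Lemma \ref{direct} gives
\begin{equation}\label{Vphi}
\|V\|_2+\|\phi'\|_2\le C|\zeta|_1,\qquad\phi(T)=0 .
\end{equation}
By \eqref{sign}, $\sigma\le\phi$ where $v>0$, and $\sigma\ge\phi$ where $v<0$.

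Let $I$ be the interval belonging to a point $\tau<T$. Take $\chi$ from Lemma \ref{scalar}(2) with $w_1=v^+$ and $w_2=v^-$. Then $\mu^\pm(I,\phi+\eps\chi)\ge\frac12\int_Iv^\pm\dt$ for every $\eps>0$. Applying $(S_1)$ and letting $\eps\to0$, we obtain
\[
\min\Big\{\int_Iv^+\dt,\int_Iv^-\dt\Big\}\le2\kappa\|\phi'\|_2 .
\]
On the interval belonging to $T$, the test functions $\phi\pm\eps(T-t)$ give $\int_Iv^\pm\dt\le\kappa\|\phi'\|_2$. Now Lemma \ref{scalar}(1) and \eqref{Vphi} yield $\|v\|_1\le C|\zeta|_1$. The converse implication is item 1.

\medskip\noindent{\em Item 4.}
First, $\bar u$ is bang-bang, as in \cite[Proposition 3.7]{Jork}. Otherwise take $v\neq0$ of mean zero, supported in $K\cap\{a<\bar u<b\}$, as in item 1. Then $(B_k)$ and \eqref{J2z} give $\|v\|_1\le C\|z_v\|\le C|K|^{1/2}\|v\|_1$, which is impossible for short $K$.

Let $0<\delta<1$, and let $I\subset[0,(\tau+T)/2]$ be a neighborhood of $\tau$ with $|I|\le\delta^2$. Suppose that $h=\min\{\mu^+(I,\eps),\mu^-(I,-\eps)\}>0$. There are admissible $w^1\ge0$ and $w^2\le0$, supported in disjoint subsets of $I\cap\{|\sigma|<\eps\}$, with $\|w^1\|_1=\|w^2\|_1=h$. Put $v=w^1+(1-\delta)w^2$. Then $h\le\|v\|_1\le d_1\delta^2$. Further, $|V|\le h$ on $I$ and $V=\delta h$ to the right of $I$, so $\|z_v\|\asymp\delta h$. For small $\delta$, condition $(B_k)$ and \eqref{J2z} give
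\[
c\,\delta^kh^2\le F(v)\le2\eps h+C\delta^2h^2 .
\]
Fixing $\delta$ small enough, we conclude that $h\le C\eps$.
\end{proof}

\subsection{Explicit forms of the criteria}

\begin{Theorem}\label{explicit}
Fix a component $j$ and a point $\tau\in[0,T]$. In the following statements, $(S_0)$ and $(S_1)$ refer to this component and this point.
\begin{enumerate}
\item Let $\sigma_j$ be of class $C^{1,\theta}$ near $\tau$, with $\theta>1/2$. Then $(S_0)$ and $(S_1)$ are equivalent. They fail exactly when $\sigma_j(\tau)=\sigma_j'(\tau)=0$ and $\tau$ is a switching point of $\bar u_j$ or equals $T$.
\item Let $0<\tau<T$ and $1\le\alpha\le\beta$. Suppose that, near $\tau$, the function $\sigma_j$ has opposite signs on the two sides, with $|\sigma_j|\asymp|t-\tau|^\alpha$ on one side and $|\sigma_j|\asymp|t-\tau|^\beta$ on the other. Then $(S_0)$ holds if and only if $\alpha=1$, and $(S_1)$ holds if and only if $\frac1\alpha+\frac1{2\beta}\ge1$.
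\item Let $0<\tau<T$ and $\sigma_j=|t-\tau|^\alpha\sin(|t-\tau|^{-\beta})$ near $\tau$, with $\alpha>1$ and $\beta>0$. Then $(S_0)$ fails, and $(S_1)$ holds if and only if $\alpha<3/2$.
\end{enumerate}
\end{Theorem}

\begin{proof}
We again omit $j$.

\medskip\noindent{\em Item 1.}
If $(\sigma(\tau),\sigma'(\tau))\ne0$, the structural assumption holds near $\tau$. If $\tau<T$ is not a switching point, one of $\mu^\pm$ vanishes identically for a short $I$. In both cases $(S_0)$ holds, and so does $(S_1)$. Now suppose that $\sigma(\tau)=\sigma'(\tau)=0$ and that $(S_1)$ holds on $I$.

If $\tau=T$, then $|\sigma|\le L(T-t)^{1+\theta}$ near $T$ for some $L>0$. For $\phi=2Ls^\theta\min\{T-t,s\}$ we get
\[
d_0s\le\mu^+(I,\phi)+\mu^-(I,-\phi)\le Cs^{\theta+1/2},
\]
which is false for small $s$.

Let $\tau<T$ be a switching point. For a compact interval $K\subset I$ put
\[
h=h(K)=\min\Big\{\int_K(b-\bar u)\dt,\int_K(\bar u-a)\dt\Big\}.
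\]
If $h>0$, take $\chi$ from Lemma \ref{scalar}(2) for these two integrands on $K$. Let $\lambda>\max_K|\sigma|$, and let $\phi$ be the truncation of $4d_1\lambda\chi/h$ at the levels $\pm\lambda$. Then $\mu^\pm(I,\phi)\ge h/4$ and $\|\phi'\|_{L^2(I)}\le C\lambda h^{-1/2}$. Hence $h(K)^{3/2}\le C\max_K|\sigma|$. In particular,
\begin{equation}\label{hK}
h(K)^{3/2}\le C|K|^{1+\theta}\quad\text{if both $\sigma$ and $\sigma'$ have a zero in }K.
\end{equation}

Let $t_1$ be a simple zero of $\sigma$ close to $\tau$, and let $s$ be its distance from the zeros of $\sigma'$. Then $0<s\le|t_1-\tau|$, so $K=[t_1-s,t_1+s]\subset I$. Since $\sigma$ is strictly monotone on $K$, we have $h(K)\ge d_0s$. As $\theta>1/2$, inequality \eqref{hK} bounds $s$ from below. Thus $\tau$ has a neighborhood $N\subset I$ in which every zero of $\sigma$ is a zero of $\sigma'$.

By Lemma \ref{slide}, $N$ contains arbitrarily short intervals $K$ with $h(K)\ge c_0|K|$. By stationarity, each of them contains a zero of $\sigma$. This contradicts \eqref{hK}.

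\medskip\noindent{\em Item 2.}
Shift $\tau$ to $0$ and take $|I|\le1$. By symmetry, assume that $\sigma\asymp t^\alpha$ for $t>0$ and $-\sigma\asymp|t|^\beta$ for $t<0$. For small $\eps$ the minimum in $(S_0)$ is comparable to $\eps^{1/\alpha}$, which proves the first claim.

Let $s=c\eps^{1/\beta}$, with $c$ so small that $|\sigma|<\eps$ on $(-2s,0)$. Let $\phi$ equal $-\eps$ for $t\le-s$, equal $\eps$ for $t\ge0$, and be linear in between. Then $\mu^\pm(I,\phi)\ge c\eps^{1/\alpha}$ and $\|\phi'\|_{L^2(I)}\le C\eps^{1-1/(2\beta)}$. So $(S_1)$ requires $\frac1\alpha+\frac1{2\beta}\ge1$.

Conversely, assume this inequality, which implies $\alpha\le3/2$. Let $h=\min_\pm\mu^\pm(I,\phi)>0$ and $\delta=\|\phi'\|_{L^2(I)}$. There are $t,s\ge h/(2d_1)$ with $t,-s\in I$, $\phi(t)>\sigma(t)$ and $\phi(-s)<\sigma(-s)$. Therefore
\[
t^\alpha+s^\beta\le C\delta\,(t+s)^{1/2}.
\]
If $s\le t$, then $t\le t^{\alpha-1/2}\le C\delta$. If $s>t$, then
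\[
t^\alpha+s^\beta\ge(t^\alpha)^{1-1/(2\beta)}(s^\beta)^{1/(2\beta)}\ge t\,s^{1/2},
\]
and again $t\le C\delta$. Thus $h\le C\delta$.

\medskip\noindent{\em Item 3.}
Shift $\tau$ to $0$. On $[s,2s]$, with $s$ small, substitute $x=t^{-\beta}$. The variable $x$ runs over many periods of the sine, and the Jacobian varies by a bounded factor. This gives, for either sign and all $\lambda>0$,
\begin{equation}\label{dyadic}
\big|\{t\in[s,2s]:0<\pm\sigma(t)<\lambda\}\big|\asymp\min\{\lambda s^{1-\alpha},s\}.
\end{equation}
The same holds on $[-2s,-s]$. The choice $\eps=\lambda=s^\alpha$ shows that $(S_0)$ fails.

Let $\alpha<3/2$, $I=[-s_0,s_0]$ with $s_0$ small, and $\delta=\|\phi'\|_{L^2(I)}$. If $\phi(0)\le0$, then $\phi(t)\le\delta|t|^{1/2}$. Summing \eqref{dyadic} over $s=2^{-l}s_0$ gives
\[
\mu^+(I,\phi)\le C\delta\sum_{l\ge1}(2^{-l}s_0)^{3/2-\alpha}\le C\delta .
\]
If $\phi(0)\ge0$, the same bound holds for $\mu^-$. This proves $(S_1)$.

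Let $\alpha\ge3/2$ and $s_l=4^{-l}s_0$. Let $\psi=(-1)^ls_l^{1/2}$ on $[s_l,2s_l]$ for $l=1,\dots,2N$. Extend $\psi$ linearly between these intervals and by constants outside. Then $\|\psi'\|_{L^2(I)}\le C\sqrt N$. For small $\lambda$, \eqref{dyadic} gives $\mu^\pm(I,\lambda\psi)\ge c\lambda N$. Since $N$ is arbitrary, $(S_1)$ fails.
\end{proof}

\begin{Corollary}
\begin{enumerate}
\item Let $L_1$ be independent of $y$, let $(B_2)$ hold, and let $\sigma\in C^{1,\theta}([0,T])^m$ with $\theta>1/2$. Then $(B_0)$, {\rm SMsR}$_0$ and {\rm SMsR}$_1$ are equivalent. They hold if and only if no $\sigma_j$ vanishes together with its derivative at $T$ or at a switching point of $\bar u_j$.
\item There are tracking problems for which {\rm SMsR}$_1$ holds, while {\rm SMsR}$_0$, the structural assumption, and all $(A_k)$ and $(B_k)$ with $k<2$ fail. In one of them $\sigma\in C^{1,1/2}([0,T])$. In another the minimizer has infinitely many switches.
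\end{enumerate}
\end{Corollary}

\begin{proof}
Item 1 combines Theorem \ref{main} with Theorem \ref{explicit}(1). For item 2, apply Lemma \ref{real} with $m=1$ and $0<\tau<T$. In the first example take
\[
\sigma=(T-t)\operatorname{sign}(t-\tau)\,|t-\tau|^{3/2}.
\]
In the second, take $\sigma=|t-\tau|^{5/4}\sin(|t-\tau|^{-1/4})$ near $\tau$. Extend it so that, away from $\tau$, it is smooth and has only simple zeros, one of them at $T$. Both functions are Lipschitz. Condition $(B_2)$ holds by \eqref{track}. By Theorem \ref{explicit}, $(S_1)$ holds everywhere and $(S_0)$ fails at $\tau$. The claims now follow from Theorem \ref{main}.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{reg}]
We use two facts about inhomogeneous equations governed by an analytic semigroup \cite[Chapter 4, Theorems 3.1 and 3.5]{Pazy}. If the right-hand side is bounded in time, the solution is $\theta$-H\"older away from the initial time, and up to that time if the initial value lies in the domain of the generator. If the right-hand side is $\theta$-H\"older, the solution is $C^{1,\theta}$ away from the initial time.

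Both $\LL\bar y$ and $h:=\LL^*\bar p=\partial_yL_0(\cdot,\bar y)-\bar pf_y(\cdot,\bar y)$ are bounded. Hence $\bar y$ and $\bar p$ belong to $C^\theta([\eps,T];L^2(\Omega))$ for every $\eps>0$, and so does $h$. The second fact gives $\bar p\in C^{1,\theta}([\eps,T-\eps];L^2(\Omega))$, which proves the first claim. Under the additional hypothesis, $\bar p$ and $h$ are $\theta$-H\"older on all of $[0,T]$, and
\[
\frac{\mathrm d}{\mathrm dt}\int_\Omega\bar pg_j\dx=\int_\Omega(\bar p\,\A g_j-hg_j)\dx .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{cross}]
Let $S(t)$ be the semigroup generated by $-\A$, let $\nu=f_y(\cdot,\bar y)$, and write $|\cdot|$ for the norm of $L^2(\Omega)$. Let $\omega(s)$ be the sum of $\sqrt s$, the modulus of continuity of $\ell_j$ on $N$, and $\max_i\sup_{t\le s}|S(t)g_i-g_i|$. Then $\omega(s)\to0$ as $s\to0$. Put $K=[t_1,t_2]$. We estimate the three terms of \eqref{J2}.

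The primitive of $w$ is supported in $K$ and bounded by $d_1s$. By \eqref{zV}, $\|z_w\|\le Cs^{3/2}$. So the first term is at most $Cs^{3/2}\|v\|_1$ in absolute value.

For the second term, note that $z_w=0$ before $t_1$ and $|z_w(t)|\le Cs$ on $K$. Since $v$ is bounded, $K$ contributes at most $Cs^2$. As $w_j$ has mean zero,
\[
z_w(t_2)=\int_K\big(S(t_2-t)g_j-g_j\big)w_j(t)\dt-\int_KS(t_2-t)\big(\nu z_w\big)(t)\dt .
\]
Hence $|z_w(t_2)|\le Cs\,\omega(s)$. By the energy inequality this bound persists for $t\ge t_2$. Thus $[t_2,T]$ contributes at most $Cs\,\omega(s)\|v\|_1$.

For the third term write $z_v=z^1+z^2$, where
\[
z^1(t)=\int_0^tS(t-t')\langle g,v(t')\rangle\,\mathrm dt',\qquad\LL z^2=-\nu z_v,\quad z^2(0)=0 .
\]
For $0\le\delta\le s$,
\[
z^1(t+\delta)-z^1(t)=\int_0^tS(t-t')\langle S(\delta)g-g,v(t')\rangle\,\mathrm dt'+\int_t^{t+\delta}S(t+\delta-t')\langle g,v(t')\rangle\,\mathrm dt' .
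\]
The norm of this difference is at most $C(\omega(s)\|v\|_1+s)$. By \eqref{maxreg} and \eqref{zV}, also $|z^2(t+\delta)-z^2(t)|\le C\sqrt s\,\|v\|_1$. Therefore the oscillation of $t\mapsto\int_\Omega\ell_jz_v\dx$ on $K$ is at most $C(\omega(s)\|v\|_1+s)$. The third term is the integral of this function against $w_j$, which has mean zero and satisfies $\|w_j\|_1\le d_1s$. This gives the required bound.
\end{proof}

\end{document}
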